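\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\es}{\varnothing}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\Av}{\mathit{Av}}
\newcommand{\Mx}{\mathit{Max}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\PDL}{\mathrm{PDL}}

\begin{document}

\title{Prioritised Default Logic from Postulates, and the Limits of Argumentation with Partial Order Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We characterise Brewka's prioritised default logic (PDL) among all ways of selecting Reiter extensions of finite normal default theories that treat isomorphic theories alike. We use five postulates, none of which prescribes an order of applying defaults. A logic that satisfies them on all partially ordered theories selects every PDL extension when the priority is modular, and at least one greedily constructed extension in general. On total orders, PDL is the only such logic with unique extensions. On partial orders, it is the least such logic in which adding priorities never adds extensions. We then consider ASPIC$^+$ argument preferences that are context independent and do not reward redundant subarguments. On total orders one of them represents PDL. On partial orders none of them represents any logic that satisfies the postulates.
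\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Argumentation theory \cite{Dung95} explains a nonmonotonic inference as the conclusion of an argument that survives its counter-arguments. When defaults carry priorities, the explanation depends on two choices. One is the logic to be explained: there are many ways of adding priorities to Reiter's default logic \cite{Reiter,Brewka,BH,Rintanen,BE}, and they already disagree on theories with three defaults. The other is the preference between arguments, which the ASPIC$^+$ framework \cite{MP} leaves as a parameter.

Young, Modgil and Rodrigues \cite{YMR} chose Brewka's \emph{prioritised default logic} (PDL) \cite{Brewka}, which linearises the priority and then repeatedly applies the greatest active default. They sought an argument preference that represents PDL, first for total and then for partial priorities, so that agents could carry out its inferences in dialogue. Their preference is computed from the whole theory, whereas in a dialogue one would like to compare two arguments by inspecting those two alone. Chen, Pardo, van der Torre and Yu \cite{CPTY,PYCT} later proved an impossibility result for PDL on modular orders under Dung's axioms \cite{Dung16}, which include such a requirement of \emph{context independence}. Two questions remain. Is there a principled reason to single out PDL? And could argumentation do better with some other treatment of partial priorities?

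We answer both questions from the same five postulates. They say that some extension is selected; that the higher default wins in a theory consisting of two directly conflicting defaults; that rejected defaults may be deleted; that defaults which affect no others may be deleted; and that \emph{at least one} default conclusion may be added to the facts. The last is a minimal requirement for a dialogue in which agreed conclusions become common ground. Throughout, theories are finite, defaults are normal, and a \emph{logic} selects Reiter extensions and treats isomorphic theories alike.

Our first result is the \emph{characterisation theorem} (Theorem \ref{thm:char}). A logic satisfying the postulates on all partially ordered theories selects every PDL extension of every modularly ordered theory, and some greedily constructed extension of every theory. Modularity is exactly the condition needed for the first claim. On total orders, PDL is the only logic that satisfies the postulates and has unique extensions. On partial orders, it has the strongest sceptical inference among those in which adding priorities never adds extensions.

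Our second result is the \emph{impossibility theorem} (Theorem \ref{thm:imp}). With partial priorities, no logic satisfying the postulates can test an extension against a bounded number of rejected defaults at a time. It follows that no ASPIC$^+$ preference which is context independent, and does not reward redundant subarguments, represents any such logic. The obstacle is therefore not peculiar to Brewka's use of linearisations.

Section \ref{sec:back} recalls PDL and its translation into ASPIC$^+$. Section \ref{sec:post} states the postulates and proves the characterisation theorem. Section \ref{sec:arg} draws the consequences for argumentation, first for total and then for partial priorities. Section \ref{sec:conc} discusses related and future work.

\section{Background}\label{sec:back}

\subsection{Notation Used in this Paper}

We work in classical logic with infinitely many independent atomic sentences, called \emph{atoms}. Deductive closure is $Th$ and set difference is $-$. Orders are strict, and $d<e$ means that $e$ has the higher priority. A finite order is \emph{modular} iff its elements can be given integer \emph{ranks} such that $d<e$ iff $d$ has smaller rank than $e$. Equivalently, there are no $u<a$ and $b$ such that $b$ is incomparable with both $u$ and $a$. Total orders and the empty order are modular.

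\subsection{Brewka's Prioritised Default Logic}

We write a closed normal default $d$ as $\pre(d)\Rightarrow\cons(d)$. A \emph{prioritised default theory} (PDT) is a triple $T=\langle D,W,<\rangle$, where $D$ is a finite set of such defaults, $W$ is a consistent set of sentences, and $<$ is a partial order on $D$. It is an \emph{LPDT} iff $<$ is total. We write $T|X$ for the restriction of $T$ to the defaults in $X$, with the same facts $W$, and $T-X:=T|(D-X)$.

A set $X\subseteq D$ is \emph{consistent} iff $W\cup\cons(X)$ is, and it \emph{triggers} $d$ iff $W\cup\cons(X)\models\pre(d)$. A default $d\notin X$ is \emph{available at} $X$ iff $X$ triggers $d$ and $X\cup\{d\}$ is consistent. A \emph{run} is a sequence $d_1,\ldots,d_n$ in which each $d_i$ is available at $S_{i-1}$, where $S_i:=\{d_1,\ldots,d_i\}$. The set $S_n$ is the \emph{state} that it reaches. If nothing is available at $S_n$, the run is \emph{complete} and $S_n$ is an \emph{outcome}. The defaults outside an outcome are \emph{rejected} by it. The outcomes $G$ are the sets of generating defaults of the Reiter extensions $Th(W\cup\cons(G))$ \cite{Reiter}, and we work with outcomes instead of extensions.

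A run, and the state it reaches, are \emph{greedy} iff each $d_i$ is maximal among the defaults available at $S_{i-1}$. An LPDT has exactly one complete greedy run. We let $\PDL(T)$ be the set of greedy outcomes of the LPDTs $\langle D,W,<^+\rangle$, where $<^+$ ranges over the linearisations of $<$. These give Brewka's extensions: his definition skips the available defaults whose consequents are already known, and applying those does not change the deductive closure. Every member of $\PDL(T)$ is a greedy outcome of $T$.

\begin{eg}\label{eg:puzzle}
(The order puzzle \cite{Horty}) Let $W=\es$ and $d_1<d_2<d_3$, where
\[
d_1:=(\top\Rightarrow p),\qquad d_2:=(\top\Rightarrow\neg q),\qquad d_3:=(p\Rightarrow q).
\]
The outcomes are $\{d_1,d_2\}$ and $\{d_1,d_3\}$. PDL selects the first, and so rejects the highest default.
\end{eg}

\subsection{The ASPIC$^+$ Framework}\label{sec:aspic}

We use the instantiation of ASPIC$^+$ in \cite[Section 3.1]{YMR}. An \emph{argument} is a finite inference tree. Its premises belong to $W$, its strict rules ($\to$) are the classically valid inferences, and its defeasible rules ($\Rightarrow$) belong to $D$. We write $\Args(X)$ for the set of arguments whose defeasible rules lie in $X$.

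An argument $A$ \emph{attacks} $B$ on a subargument $B'$ iff the top rule of $B'$ is a default $r$ and $A$ concludes the contrary of $\cons(r)$. Given a preference $\prec$ between arguments, the attack is a \emph{defeat} iff $A\not\prec B'$. A \emph{stable extension} is a set of arguments that defeats exactly the arguments outside it. We call it \emph{consistent} iff its set of conclusions is.

\section{From Postulates to PDL}\label{sec:post}

\subsection{The Postulates}

A \emph{selection} $\Sigma$ assigns to each PDT $T$ a set $\Sigma(T)$ of its outcomes. An \emph{isomorphism} of PDTs is a bijection between their defaults that preserves and reflects priority, consistency and triggering. A \emph{logic} is a selection that commutes with isomorphisms. We also consider logics \emph{on LPDTs}, for which all definitions and postulates are restricted to total orders.

Call $U\subseteq D$ \emph{idle} iff, for every $X\subseteq D-U$, the sets $X$ and $X\cup U$ are both consistent or both inconsistent, and trigger the same members of $D-U$. Idle defaults neither block nor enable any others. Our postulates are as follows.

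\begin{description}
\item[P1 (Existence)] $\Sigma(T)\neq\es$.
\item[P2 (Priority)] If $D=\{e,r\}$ is inconsistent, both defaults are available at $\es$, and $e<r$, then $\{e\}\notin\Sigma(T)$.
\item[P3 (Rejected defaults)] If $G\in\Sigma(T)$ and $r\notin G$, then $G\in\Sigma(T-\{r\})$.
\item[P4 (Idle defaults)] If $G\in\Sigma(T)$ and $U\subseteq G$ is idle, then $G-U\in\Sigma(T-U)$.
\item[P5 (Weak cumulativity)] If $G\in\Sigma(T)$ and $\cons(G)\not\subseteq Th(W)$, then there is some $d\in G$ with $W\not\models\cons(d)$ and $G\in\Sigma(\langle D,W\cup\{\cons(d)\},<\rangle)$.
\end{description}

\noindent Only P2 constrains the meaning of the priority, and it concerns theories with two defaults. In P5, the default $d$ need not have high priority, and its prerequisite need not follow from $W$.

If $U$ is idle, $e\notin U$ and $S\subseteq D$, then $S-U\subseteq S\subseteq(S-U)\cup U$ gives
\begin{equation}\label{eq:idle}
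e\text{ is available at }S\text{ in }T\iff e\text{ is available at }S-U\text{ in }T-U.
\end{equation}

\begin{lem}\label{lem:sound}
$\PDL$ is a logic that satisfies P1--P5.
\end{lem}
\begin{proof}
Invariance under isomorphism, P1 and P2 are clear. Fix a linearisation and its complete greedy run. Deleting a default that is never chosen leaves the run unchanged, which gives P3. By Equation \ref{eq:idle}, erasing an idle set $U$ from the run leaves the complete greedy run of $T-U$ for the same linearisation, which gives P4. For P5, let $d$ be the first default of the run whose consequent does not follow from $W$. Each step of Brewka's construction depends only on the current deductive closure. His first step produces $Th(W\cup\{\cons(d)\})$, so starting from there yields the same extension.
\end{proof}

\subsection{Standard Theories and Direct Conflicts}

A PDT is \emph{standard} iff its consequents are distinct atoms, its prerequisites are built from atoms by $\wedge,\vee,\top,\bot$, and its facts have the form $\neg\bigwedge N$ for finite nonempty sets $N$ of atoms, called \emph{nogoods}. We identify each default with its consequent. A set is then consistent iff it contains no nogood. A consistent set $X$ triggers $d$ iff $\pre(d)$ is true when exactly the atoms of $X$ are true. Two defaults \emph{conflict} iff they form an inconsistent pair.

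Suppose we prescribe a family of consistent sets that contains $\es$ and is closed under subsets, and a triggering relation that is monotone on this family. Some standard PDT realises these data. Take the sets outside the family as nogoods, and let $\pre(d)$ be the disjunction of $\bigwedge X$ over the consistent sets $X$ that are to trigger $d$. In particular, every PDT is isomorphic to a standard one.

For a standard $T$ and a consistent $F\subseteq D$, let $T+F$ be $T$ with the atoms of $F$ added to the facts.

\begin{lem}\label{lem:duel}
Let $\Sigma$ be a selection satisfying P2--P5, let $T$ be standard, and let $F\subseteq G\in\Sigma(T+F)$.
\begin{enumerate}
\item If $F\neq G$, then $G\in\Sigma(T+(F\cup\{u\}))$ for some $u\in G-F$.
\item There are no conflicting defaults $e\in G-F$ and $r>e$ such that $F$ triggers both and $(G-\{e\})\cup\{r\}$ is consistent.
\end{enumerate}
\end{lem}
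\begin{proof}
The only atoms entailed by the facts of $T+F$ are those of $F$, so part 1 is P5. Suppose $e$ and $r$ are as in part 2. By P3, $G$ is selected in $(T+F)|(G\cup\{r\})$. In this theory $U:=G-\{e\}$ is idle: both $e$ and $r$ are triggered by $\es$, each is consistent with $U$, and together they are inconsistent. By P4, $\{e\}$ is selected in $(T+F)|\{e,r\}$, contrary to P2.
\end{proof}

\noindent We call an application of part 1 \emph{promoting} $u$. When part 2 is contradicted, we say that $r$ \emph{overturns} $e$.

\begin{eg}\label{eg:rival}
(Example \ref{eg:puzzle} continued) Let $\Sigma$ be a logic satisfying P1--P5. Put the order puzzle in standard form. Add a default $h$ with prerequisite $\top$ and $d_1<h<d_2$, in conflict with $d_1$ and $d_2$. The outcomes are now $\{h\}$, $\{d_1,d_3\}$ and $\{d_1,d_2\}$. In the first, $d_2$ overturns $h$. In the second, $h$ overturns $d_1$. By P1 the third is selected, and by P3 it stays selected when $h$ is deleted. So $\Sigma$ selects the PDL outcome of the puzzle.
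\end{eg}

\subsection{Forcing a Greedy Run}

We now apply the idea of Example \ref{eg:rival} at every stage of a run. Let $\Av(S)$ be the set of defaults of $T$ available at $S$, and $\Mx(S)$ the set of its maximal elements. Call $T$ \emph{forked} iff, for each greedy state $S$, any two members of $\Mx(S)$ conflict. Every LPDT is forked.

\begin{lem}\label{lem:force}
Let $\Sigma$ be a logic satisfying P1--P5 and let $T$ be forked. Then $\Sigma(T)$ contains a greedy outcome. If $T$ is an LPDT, it suffices that $\Sigma$ be a logic on LPDTs.
\end{lem}
\begin{proof}
We may assume that $T$ is standard. We enlarge it to a standard PDT $T^*$; the words ``greedy'', $\Av$ and $\Mx$ will still refer to $T$. For each greedy state $S$ that is not an outcome, add the following defaults \emph{of level $S$}, each with a fresh atom as its consequent. Each stated conflict is a new nogood with two elements.
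\begin{itemize}
\item For $m\in\Mx(S)$, a \emph{rival} $h_{S,m}$ with prerequisite $\bigwedge S$. It conflicts with each member of $\Av(S)$ and with the other rivals of level $S$.
\item For $e\in\Av(S)$, a \emph{guard} $g_{S,e}$ with prerequisite $\bigwedge S\wedge\bigvee Y$. Here $Y$ consists of all defaults of $T^*$ that are neither in $S\cup\{e\}$ nor of level $S$. The guard conflicts with $e$ and with each member of $\Mx(S)$.
\end{itemize}
To define the priority, replace each $m\in D$ by a chain with $m$ at the top and all the rivals $h_{S,m}$ beneath it. Then put the guards in a chain above everything else. If $T$ is an LPDT, so are $T^*$ and all the theories used below.

Choose $H\in\Sigma(T^*)$ by P1. We first record a fact about any greedy state $S\subseteq H$.
\begin{quote}
$(*)$ Let $u\in H-S$ be triggered by $S\cup Z$, where $Z\subseteq H$ consists of new defaults. Then $u\in\Av(S)$ or $u$ has level $S$.
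\end{quote}
If $u\in D$, its prerequisite does not mention $Z$, so $u\in\Av(S)$. Otherwise $u$ has some level $S'\subseteq S$. Greedy runs reaching $S'$ and $S$ cannot diverge, because $T$ is forked and $S$ is consistent. So if $S'\neq S$, then $S$ contains a member of $\Mx(S')$. That member conflicts with $u$, which is impossible in $H$. This proves $(*)$.

We will also use that, if $X\subsetneq H$, then $X$ triggers some member of $H-X$, namely the first one in a run reaching $H$.

Now suppose that $S$ is a greedy state with
\begin{equation}\label{eq:inv}
S\subseteq H\quad\text{and}\quad H\in\Sigma(T^*+S),
\end{equation}
as is the case for $S=\es$. Suppose $S$ is not an outcome of $T$. We show in three steps that Equation \ref{eq:inv} holds for $S\cup\{m\}$, for some $m\in\Mx(S)$.

\textbf{Step 1: $H$ contains no rival of level $S$.} Suppose $h:=h_{S,m}\in H$. Then $H$ contains no member of $\Av(S)$ and no other rival of level $S$. Also, $S\cup\{h\}$ triggers no guard of level $S$. By $(*)$, $H=S\cup\{h\}$. But $S\cup\{m\}$ is consistent and $m>h$, so $m$ overturns $h$.

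\textbf{Step 2: $H$ contains a member of $\Mx(S)$.} Suppose not. The members of $\Av(S)$ are still available at $S$ in $T^*$, so $H\neq S$. As $S$ triggers no guard of level $S$, Step 1 and $(*)$ show that $H$ meets $\Av(S)$.

Suppose $H$ contains at least two members of $\Av(S)$. Starting from $S$, promote members of $H$ until the first member of $\Av(S)$ has been promoted. We obtain $F$ with $S\subseteq F\subseteq H\in\Sigma(T^*+F)$, and some $e\in(H\cap\Av(S))-F$. The set $F$ triggers both $e$ and $g_{S,e}$. The only member of $H$ in conflict with this guard is $e$, so $g_{S,e}$ overturns $e$.

Hence $H\cap\Av(S)=\{e\}$ for some $e$, and $e<m$ for some $m\in\Mx(S)$. Then $e<h_{S,m}$, and $S$ triggers both. By Step 1, the only member of $H$ in conflict with $h_{S,m}$ is $e$. So $h_{S,m}$ overturns $e$, which is again a contradiction.

\textbf{Step 3: that member can be promoted.} As $T$ is forked, $H\cap\Mx(S)=\{m\}$ for some $m$. By Lemma \ref{lem:duel}, $H\in\Sigma(T^*+(S\cup\{u\}))$ for some $u\in H-S$. Every default of level $S$ conflicts with $m$, so $u$ is not of level $S$. If $u\neq m$, then $S\cup\{u\}$ triggers both $m$ and $g_{S,m}$, and $g_{S,m}$ overturns $m$. Therefore $u=m$.

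By induction, Equation \ref{eq:inv} holds for some greedy outcome $S$ of $T$. There are no defaults of level $S$ and $\Av(S)=\es$, so $H=S$ by $(*)$. Thus $S\in\Sigma(T^*)$, and $S\in\Sigma(T^*|D)$ by P3. The identity on $D$ is an isomorphism between $T^*|D$ and $T$, so $S\in\Sigma(T)$.
\end{proof}

An arbitrary PDT need not be forked. We will unfold it into a forked one, made of overlapping copies. The useful freedom is that we may put priorities \emph{between} the copies without changing the priority \emph{within} any of them.

A \emph{cover} of $T$ is a finite rooted tree, with a label $\pi(u)\in D$ for each non-root node $u$ and a partial order $<$ on these nodes, that satisfies the two conditions below. A \emph{branch} consists of the non-root nodes on a path from the root to a leaf, and $[s]$ denotes the set of non-root nodes on the path to $s$, including $s$.
\begin{description}
\item[C1] On each branch, $\pi$ is an order isomorphism onto $\langle D,<\rangle$. The labels of the branch, read from the root, begin with a complete run of $T$.
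\item[C2] Suppose the labels of $[s]$ form an incomplete run. Then the children of $s$ are pairwise $<$-incomparable. Every other proper descendant of $s$ with label in $\Av(\pi([s]))$ is $<$-below some child of $s$.
\end{description}

\begin{lem}\label{lem:cover}
Let $\Sigma$ be a logic satisfying P1--P5. For every cover of $T$, the complete run of some branch has its outcome in $\Sigma(T)$.
\end{lem}
\begin{proof}
Form a standard PDT $T'$ whose defaults are the non-root nodes, with the given order. Declare $X$ consistent iff it lies on one branch and $\pi(X)$ is consistent in $T$. Let a consistent $X$ trigger $u$ iff $\pi(X)$ triggers $\pi(u)$. By C1, $\pi$ is an isomorphism from $T'|B$ to $T$ for every branch $B$.

Suppose the labels of $[s]$ form a run. The defaults available at $[s]$ are the proper descendants of $s$ with labels in $\Av(\pi([s]))$. If the run is complete there are none. Otherwise they include the children of $s$ by C1, and by C2 the children are exactly the maximal ones. By induction, the greedy states of $T'$ are these sets $[s]$. Distinct children conflict, so $T'$ is forked.

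By Lemma \ref{lem:force}, $[s]\in\Sigma(T')$ for some $s$ such that the labels of $[s]$ form a complete run. Take a branch $B\supseteq[s]$. Then $[s]\in\Sigma(T'|B)$ by P3, and so $\pi([s])\in\Sigma(T)$.
\end{proof}

\subsection{The Characterisation Theorem}

\begin{thm}\label{thm:char}
(The Characterisation Theorem) Let $\Sigma$ be a logic that satisfies P1--P5 on all PDTs.
\begin{enumerate}
\item For every PDT $T$, the set $\Sigma(T)$ contains a greedy outcome.
\item If the priority of $T$ is modular, then $\PDL(T)\subseteq\Sigma(T)$.
\end{enumerate}
If $\Sigma$ is only a logic on LPDTs satisfying P1--P5, then $\PDL(T)\subseteq\Sigma(T)$ still holds for every LPDT $T$.
\end{thm}
\begin{proof}
The last statement is contained in Lemma \ref{lem:force}.

\textbf{Proof of part 1:} Extend each complete greedy run to a listing of $D$, by appending the remaining defaults in any one order. Take the tree of prefixes of these listings, and label each nonempty prefix by its last entry. Put $u<v$ iff $\pi(u)<\pi(v)$, or $\pi(u)=\pi(v)$ and $u$ is longer than $v$. The labels on a branch are distinct, so C1 holds.

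Let $s$ be a node that is an incomplete run, reaching $S$. Its children are the sequences $sm$ with $m\in\Mx(S)$, and they are pairwise incomparable. Let $u$ be another descendant with $\pi(u)\in\Av(S)$, and choose $m\in\Mx(S)$ with $\pi(u)\leq m$. Since $u$ is longer than $sm$, we have $u<sm$. So C2 holds, and Lemma \ref{lem:cover} applies.

\textbf{Proof of part 2:} Let $G\in\PDL(T)$. List $D$ as $d_1,\ldots,d_N$, beginning with a greedy run that reaches $G$. Take the tree of binary words of length at most $N$, and label the words of length $i$ by $d_i$. The \emph{sibling} of a nonempty word is obtained by changing its last bit. Write $u\lhd v$ iff $u$ properly extends the sibling of $v$.

The relation $\lhd$ never holds between words on one branch. It is transitive: if $v$ properly extends the sibling of $w$, then so does the sibling of $v$. We therefore obtain a partial order by putting
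\[
u<v\iff\pi(u)<\pi(v),\ \text{ or }\ \pi(u),\pi(v)\text{ have equal rank and }u\lhd v,
\]
and C1 holds. Let $s$ have length $i<|G|$. Its children $s0$ and $s1$ are incomparable. Any other descendant $u$ with an available label properly extends one of them. The rank of $\pi(u)$ is at most that of $d_{i+1}$, because the run is greedy and the order is modular. Hence $u$ is below the other child, and C2 holds. Every branch has outcome $G$, so $G\in\Sigma(T)$ by Lemma \ref{lem:cover}.
\end{proof}

In particular, such a logic selects all Reiter extensions when the priority is empty. Call a logic \emph{order-monotone} iff $\Sigma(\langle D,W,<'\rangle)\subseteq\Sigma(\langle D,W,<\rangle)$ whenever $<'$ extends $<$.

\begin{cor}\label{cor:unique}
(The Uniqueness Theorem)
\begin{enumerate}
\item $\PDL$ is the only logic on LPDTs that always selects exactly one outcome and satisfies P2--P5. If P2 is omitted there is exactly one more, namely $\PDL$ with the priority reversed.
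\item $\PDL$ is the least order-monotone logic satisfying P1--P5. Hence every sceptical consequence in such a logic is a sceptical consequence in PDL.
\end{enumerate}
\end{cor}
\begin{proof}
The first claim follows from Lemma \ref{lem:sound} and Theorem \ref{thm:char}. The theories in P2 are all isomorphic and have two outcomes. A logic that selects exactly one outcome therefore satisfies P2 either as it stands or after all priorities are reversed, and reversal preserves P3--P5. For part 2, $\PDL$ is order-monotone by definition. Any other such logic selects the greedy outcome of each linearisation of $T$, and so selects it in $T$.
\end{proof}

\subsection{Sharpness of the Characterisation}

None of P1--P5 can be omitted, even on LPDTs. Each logic below satisfies the other four postulates and misses a PDL outcome. We compare sets of defaults lexicographically: the larger set contains the greatest element of their symmetric difference.
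\begin{enumerate}
\item Without P1, select nothing.
\item Without P2, use $\PDL$ with the priority reversed.
\item Without P3, select the outcomes $G$ that minimise the set $V(G)$ of rejected defaults triggered by $G$. P4 holds because the outcomes of $T-U$ are the sets $H-U$ for outcomes $H$ of $T$, with the same sets $V$.
\item Without P4, select the lexicographically largest outcome, as in the lexicographic logic studied in \cite{Rintanen}. It is also the largest state, so P3 holds.
\item Without P5, scan $D$ repeatedly from top to bottom, applying each default that is available when it is reached. P3 and P4 hold as in Lemma \ref{lem:sound}.
\end{enumerate}
In items 3 and 4, P5 is witnessed by the first default $d$ of a run reaching $G$ whose consequent does not follow from $W$. Adding $\cons(d)$ to $W$ leaves exactly the outcomes containing $d$, with the same sets $V$. Both logics select only $\{d_1,d_3\}$ in Example \ref{eg:puzzle}. For item 5, reorder that example as $d_2<d_1<d_3$. Scanning gives $\{d_1,d_2\}$, while PDL gives $\{d_1,d_3\}$.

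Nor can P5 be strengthened to hold for \emph{every} $d\in G$. In Example \ref{eg:puzzle} the outcome $\{d_1,d_2\}$ must be selected, but once $p$ is a fact, $d_3$ overturns $d_2$. Finally, modularity is the exact condition in part 2 of Theorem \ref{thm:char}.

\begin{thm}\label{thm:sharp}
There is a logic $\Sigma$ satisfying P1--P5 such that every finite non-modular order is isomorphic to the priority of some $T$ with $\PDL(T)\not\subseteq\Sigma(T)$.
\end{thm}
\begin{proof}
Select an outcome $G$ iff it is reached by a run $d_1,\ldots,d_n$ with the following property. For each $j$ and each $r\notin G$ available at $S_{j-1}$:
\begin{enumerate}
\item[(a)] $d_j\not<r$;
\item[(b)] if $1\leq i<j$, $d_i<r$ and $r$ is available at $S_i$, then $d_i<d_j$.
\end{enumerate}
This is a logic, and (a) gives P2. Deleting a rejected default only removes constraints, which gives P3. Equation \ref{eq:idle} gives P4. For P5, let $d_p$ be the first default whose consequent does not follow from $W$. After adding $\cons(d_p)$ to $W$, use the run $d_{p+1},\ldots,d_n,d_1,\ldots,d_p$. During its first part the same rejected defaults are available as before, and during its second part none is.

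For P1, we build a run. At step $j$, call $i<j$ \emph{pending} iff some default above $d_i$ is available at both $S_i$ and $S_{j-1}$. Choose $d_j\in\Mx(S_{j-1})$, and if there are pending indices, choose it above $d_i$ for the last pending $i$. If $i<i'$ are both pending, then $i$ was also pending at step $i'$, so $d_i<d_{i'}$ by induction. Thus $d_j$ is above $d_i$ for every pending $i$, and the run satisfies (a) and (b).

A non-modular order contains $u<a$ and some $b$ incomparable with both. Form a standard PDT with $\pre(u)=\top$, $\pre(a)=\pre(b)=u$, all other prerequisites $\bot$, and the nogood $\{a,b\}$. A linearisation with $a<^+b$ yields $\{u,b\}$. The only run reaching this outcome violates (b), with $r=a$.
\end{proof}

\subsection{Summary}

The postulates mention neither runs nor linearisations, yet they force greedy outcomes to be selected. On modular orders they force all of PDL. On other orders they do so once order-monotonicity is added, and need not do so without it.

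\section{On Argumentation with Total and Partial Priorities}\label{sec:arg}

\subsection{Context Independent Argument Preferences}

The usual ASPIC$^+$ preferences compare arguments by their defeasible parts. We define the \emph{skeleton} of an argument by
\begin{gather*}
\sk([\theta]):=\es\quad(\theta\in W),\qquad
\sk([A_1,\ldots,A_n\to\phi]):=\bigcup_i\sk(A_i),\\
\sk([A\Rightarrow\cons(d)]):=\{(d,\sk(A))\},
\end{gather*}
where the last argument has top rule $d$. A skeleton $\sigma$ is a finite forest labelled by defaults, and $\tp(\sigma)$ is the set of labels of its roots. To \emph{prune} it is to delete some nodes together with everything beneath them. Classical entailment is compact, so:
\begin{quote}
$(**)$ A forest $\sigma$ is the skeleton of an argument iff $\tp(\tau)$ triggers $d$ at each node $(d,\tau)$. It is the skeleton of an argument for the contrary of $\cons(r)$ iff, in addition, $\tp(\sigma)\cup\{r\}$ is inconsistent.
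\end{quote}

A \emph{lifting} assigns to each $\langle D,<\rangle$ a binary relation $\prec$ on these forests, subject to two conditions. We compare arguments through their skeletons.
\begin{description}
\item[L1 (Context independence)] Whether $\sigma\prec\tau$ depends only on $\sigma$, $\tau$ and the restriction of $<$ to the defaults occurring in them.
\item[L2 (No gain from redundancy)] If $\sigma'$ is a pruning of $\sigma$ and $\sigma'\prec\tau$, then $\sigma\prec\tau$.
\end{description}
L2 says that a failed attack cannot be rescued by padding it with further subarguments. We do not require $\prec$ to be transitive, and it may inspect the formulae in the defaults. A lifting is \emph{neutral} iff it is invariant under relabelling by order isomorphisms. The elitist weakest link and last link comparisons \cite{MP} are neutral liftings. So is the disjoint elitist comparison of \cite{YMR}, in which $\sigma\prec\tau$ iff some default occurring only in $\sigma$ is below all those occurring only in $\tau$.

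For a lifting $\prec$, let $\Sigma_\prec(T)$ be the set of outcomes $G$ such that $\Args(G)$ is a stable extension. For $k\geq1$, call a selection \emph{$k$-local} iff it selects an outcome $G$ of $T$ whenever it selects $G$ in $T|(G\cup R)$ for all $R\subseteq D-G$ with $|R|\leq k$. In other words, a wrong outcome can always be exposed by citing at most $k$ of the defaults it rejects.

\begin{lem}\label{lem:lift}
Let $\prec$ be a lifting. The consistent stable extensions for $T$ are the sets $\Args(G)$ with $G\in\Sigma_\prec(T)$. The selection $\Sigma_\prec$ is $1$-local and satisfies P3 and P4. If $\prec$ is neutral, then $\Sigma_\prec$ is a logic.
\end{lem}
\begin{proof}
For an outcome $G$, the conclusions of $\Args(G)$ are consistent, so $\Args(G)$ contains no attacks. Conversely, let $\mathcal E$ be a consistent stable extension and $G$ the set of defaults it uses. It contains all strict arguments and is closed under subarguments, so $G$ is a state. If $G'\supseteq G$ is consistent, no member of $\mathcal E$ attacks a member of $\Args(G')$, and so $\Args(G')\subseteq\mathcal E$. Hence $\mathcal E=\Args(G)$ and nothing is available at $G$.

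Call $B$ a \emph{boundary argument} for an outcome $G$ iff its top rule is a default $r\notin G$ and its proper subarguments lie in $\Args(G)$. Every argument outside $\Args(G)$ has a boundary subargument. So $G\in\Sigma_\prec(T)$ iff $\Args(G)$ defeats every boundary argument, necessarily on its top rule. By L1, the part of this condition that concerns $r$ depends only on $T|(G\cup\{r\})$. This gives P3 and $1$-locality. By $(**)$, the condition is invariant under isomorphism when $\prec$ is neutral.

For P4, let $G\in\Sigma_\prec(T)$ and let $U\subseteq G$ be idle. A boundary argument $B$ for $G-U$ in $T-U$ is one for $G$ in $T$, so some $A\in\Args(G)$ defeats it. Prune from $\sk(A)$ all nodes labelled in $U$. By idleness and $(**)$, the result is the skeleton of an argument in $\Args(G-U)$ that attacks $B$. By L2, this attack is a defeat.
\end{proof}

\subsection{Total Priorities: a Converse to the Representation Theorem}

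We first check that some lifting represents PDL on LPDTs. We cannot use the structure-preference relation of \cite{YMR}. It consults the whole theory, and the representation theorem stated for it fails on the following example.

\begin{eg}
Take the theory of \cite[Example 1]{YMR}, with $W=\es$ and
\[
(\top\Rightarrow c_1)<(c_3\Rightarrow c_4)<(\top\Rightarrow c_3)<(c_1\Rightarrow c_2)<(c_1\Rightarrow\neg(c_2\wedge c_4)).
\]
Add $(\top\Rightarrow\neg p)<(\top\Rightarrow p)$ above these. The structure-preference order repeatedly takes the greatest remaining default whose prerequisite follows from those already taken, with no consistency test. After two steps everything follows, so this order is $<$ itself. The disjoint elitist comparison is then applied. The PDL outcome rejects $c_1\Rightarrow c_2$, but each of its arguments for $\neg c_2$ uses both $\top\Rightarrow c_1$ and $c_3\Rightarrow c_4$. Each is therefore less preferred than $[[\top\Rightarrow c_1]\Rightarrow c_2]$, and the PDL outcome does not give a stable extension.
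\end{eg}

Given a total order on $D$, choose an order-reversing injection $\kappa:D\to\mathbb N$. Define the \emph{time} of a skeleton, using ordinal addition, by
\[
t(\es):=0,\qquad t(\sigma):=\max\{t(\tau)+\omega^{\kappa(d)}\mid(d,\tau)\in\sigma\}.
\]
The \emph{clock lifting} puts $\sigma\prec\tau$ iff $t(\sigma)>t(\tau)$ for every linearisation of $<$. Sums and comparisons of Cantor normal forms depend only on the relative order of the exponents, and every linearisation of a suborder extends to the whole order. So L1 and neutrality hold. Pruning cannot increase time, so L2 holds.

\begin{lem}\label{lem:clock}
For the clock lifting, $\Sigma_\prec(T)=\PDL(T)$ for every LPDT $T$.
\end{lem}
\begin{proof}
Let $d_1,\ldots,d_n$ be the complete greedy run, with outcome $G$. Put $t_0:=0$ and $t_i:=t_{i-1}+\omega^{\kappa(d_i)}$.

We claim that the least time of an argument in $\Args(G)$ with top rule $d_i$ is $t_i$, and that it is attained with all proper subarguments in $\Args(S_{i-1})$. Let $j$ be least such that $S_j$ triggers $d_i$. The defaults $d_{j+1},\ldots,d_{i-1}$ were chosen while $d_i$ was available, so they have smaller exponents. Hence $t_i=t_j+\omega^{\kappa(d_i)}$. By induction on $i$, this time is attained by building on the best arguments for $d_1,\ldots,d_j$. If $j>0$, every subset of $G$ that triggers $d_i$ contains some $d_l$ with $l\geq j$. The lower bound follows by induction on the skeleton.

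Let $B$ be a boundary argument for $G$ with top rule $r$. Let $j$ be least such that $S_j$ triggers $r$, and $l$ least such that $S_l\cup\{r\}$ is inconsistent. By the claim, $B$ has time at least $t_j+\omega^{\kappa(r)}$, and it has an attacker in $\Args(G)$ of time $t_l$. Either $l\leq j$, or $d_{j+1},\ldots,d_l$ are all above $r$. In both cases $t_l<t_j+\omega^{\kappa(r)}$, so $B$ is defeated. Hence $G\in\Sigma_\prec(T)$.

Let $G'$ be another outcome. The complete greedy run $d'_1,d'_2,\ldots$ of $T|G'$ reaches $G'$; define its times $t'_i$ using the same $\kappa$. Let $i$ be the first position at which the two runs differ. Then $d_i>d'_i$, so $d_i\notin G'$ and $t_i<t'_i$. The claim gives a boundary argument for $G'$ with top rule $d_i$ and time $t_i$. The skeleton of any attacker in $\Args(G')$ has a root labelled outside $S_{i-1}$. By the claim for $T|G'$, its time is at least $t'_i$. So the attack fails, and $G'\notin\Sigma_\prec(T)$.
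\end{proof}

\begin{thm}\label{thm:converse}
(The Converse Representation Theorem) Let $\prec$ be a neutral lifting. On LPDTs the following are equivalent, and both hold for the clock lifting.
\begin{enumerate}
\item Every theory has exactly one consistent stable extension, and $\Sigma_\prec$ satisfies P2 and P5.
\item $\Sigma_\prec=\PDL$.
\end{enumerate}
\end{thm}
\begin{proof}
Combine Lemmas \ref{lem:sound}, \ref{lem:lift} and \ref{lem:clock} with Corollary \ref{cor:unique}.
\end{proof}

\subsection{Partial Priorities: the Impossibility Theorem}

For a finite loopless directed graph $\Gamma$, define a standard PDT $T_\Gamma$ as follows. Each vertex $v$ is a default with prerequisite $\top$. Each arc $uv$ is a default with prerequisite $u$, and $\{uv,v\}$ is a nogood. Every arc is above every vertex, and there are no other priorities.

\begin{lem}\label{lem:cycle}
If a selection $\Sigma$ satisfies P2--P5 and $H\in\Sigma(T_\Gamma)$, then the vertices in $H$ induce no directed cycle. The same holds if $T_\Gamma$ has further nogoods that are not contained in its set of defaults.
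\end{lem}
\begin{proof}
Suppose that $H$ contains the vertices of a cycle. Promote members of $H$ until the first vertex $u$ of the cycle has been promoted, and let $v$ be its successor. Both $v$ and $uv$ are now triggered, $v$ has not been promoted, and $uv$ conflicts only with $v$. So $uv$ overturns $v$.
\end{proof}

We will use a theorem of Erd\H{o}s \cite{Erdos}: for each $n$ there is a finite tournament in which, for every set $K$ of at most $n$ vertices, some vertex outside $K$ has an arc to each member of $K$.

\begin{thm}\label{thm:imp}
(The Impossibility Theorem)
\begin{enumerate}
\item No selection that satisfies P1--P5 on all PDTs is $1$-local.
\item No logic that satisfies P1--P5 is $k$-local for any $k$. This holds even if we consider only PDTs whose priority is modular with at most two ranks.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{Proof of part 1:} Suppose $\Sigma$ is such a selection. Take a pentagon with both arcs on each edge, and form its theory. Add a nogood for each pair of non-adjacent vertices. All the theories below keep this same set of facts, so we will not need invariance under isomorphism.

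Call an arc $uv$ \emph{strong} iff $\{u,v\}$ is not selected in the restriction to $\{u,v,uv\}$. For adjacent $u,v$, the outcome $\{u,v\}$ is not selected in the restriction to $\{u,v,uv,vu\}$, by Lemma \ref{lem:cycle}. By $1$-locality and P3, one of $uv$ and $vu$ is strong. Orient each edge along a strong arc. The pentagon has odd length, so there are consecutive strong arcs $uv$ and $vw$ with $u\neq w$. The vertices $u$ and $w$ conflict.

Restrict to $\{u,v,w,uv,vw\}$ and add the priority $u<w$. This leaves the restrictions to $\{u,v,uv\}$ and $\{v,w,vw\}$ unchanged. There are three outcomes, and none can be selected.
\begin{itemize}
\item In $\{u,uv\}$, the default $w$ overturns $u$.
\item If $\{u,v,vw\}$ is selected, delete $w$ by P3, and then the idle default $vw$ by P4. This shows that $uv$ is not strong.
\item If $\{v,w\}$ is selected, delete $u$ and $uv$ by P3. This shows that $vw$ is not strong.
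\end{itemize}
This contradicts P1.

\textbf{Proof of part 2:} Let $\Sigma$ be a logic satisfying P1--P5. Put $n:=k+1$, and let $\Gamma$ be a tournament given by Erd\H{o}s's theorem. Choose $H\in\Sigma(T_\Gamma)$, and let $K$ be the set of vertices in $H$.

If $v\notin K$, then $v$ is not available at $H$. So $H$ contains an arc $uv$, and hence its prerequisite $u$. Thus every vertex outside $K$ receives an arc from $K$, and $|K|>n$ by the choice of $\Gamma$. By Lemma \ref{lem:cycle}, $K$ induces an acyclic tournament. It therefore contains a directed path $v_1,\ldots,v_n$, whose arcs are rejected by $H$.

By P3, delete all rejected defaults except these $n-1$ arcs. The only nogoods contained in the remaining defaults are the pairs $\{v_iv_{i+1},v_{i+1}\}$, and $v_iv_{i+1}$ has prerequisite $v_i$. So $H-\{v_1,\ldots,v_n\}$ is now idle. By P4 and invariance under isomorphism, the set of all vertices is selected in the theory of a directed path on $n$ vertices.

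Now let $C$ be the directed cycle on $n$ vertices. Its vertex set $G$ is an outcome of $T_C$. Deleting any one arc leaves a path, so by P3, $G$ is selected in $T_C|(G\cup R)$ for every set $R$ of at most $k$ arcs. But $G\notin\Sigma(T_C)$ by Lemma \ref{lem:cycle}. Hence $\Sigma$ is not $k$-local.
\end{proof}

\begin{cor}\label{cor:imp}
No lifting $\prec$, neutral or not, gives every PDT a consistent stable extension while $\Sigma_\prec$ satisfies P2 and P5. In particular, no lifting represents PDL, or any other selection satisfying P1, P2 and P5, on all PDTs.
\end{cor}
\begin{proof}
By Lemma \ref{lem:lift}, $\Sigma_\prec$ would be $1$-local and satisfy P1--P5.
\end{proof}

Weak cumulativity is essential here. The clock lifting satisfies P2. It also satisfies P1 on all PDTs, by Lemma \ref{lem:clock} and because a defeat under a linearisation of $<$ is a defeat under $<$.

\subsection{Summary}

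Liftings satisfy P3 and P4 automatically. For neutral liftings on total orders, the remaining postulates and uniqueness of the extension leave PDL as the only possible logic. On partial orders, no lifting satisfies the remaining postulates.

\section{Conclusions}\label{sec:conc}

For finite normal default theories, we have derived PDL from postulates that make no reference to its procedure (Section \ref{sec:post}). This justifies its choice as a target for argumentation. We have also shown what any ASPIC$^+$ treatment of partial priorities must cost (Section \ref{sec:arg}). If it respects priority in a direct conflict, it must give up the existence of consistent stable extensions, or give up weak cumulativity, or leave the setting of liftings. It could do the last by consulting the whole theory, or by using arguments other than those of Section \ref{sec:aspic}. Our results do not exclude such semantics.

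\subsection{Related Work}

Representations of greedy default reasoning in argumentation were proposed in \cite{YMR}, and by Liao et al.\ \cite{Liao} for totally ordered norms between literals. Pardo and Stra{\ss}er \cite{PS} address problems in earlier translations and treat modular orders and non-normal defaults. Lemma \ref{lem:clock} belongs to this line of work, and serves here to show that Theorem \ref{thm:converse} is not vacuous. These works take the logic as given, whereas Theorem \ref{thm:char} derives it.

The closest negative result is that of Chen et al.\ \cite{CPTY,PYCT}. It concerns PDL itself and is set in Dung's framework of attack relation assignments \cite{Dung16}. The theory $T_C$ for a cycle of length two is a known test case in that literature. Our setting differs from theirs, and Theorem \ref{thm:imp} covers every logic satisfying the postulates and every bound $k$.

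The postulates have familiar origins. P3 is a form of Chernoff's condition in choice theory \cite{Chernoff}, and P4 is related to directionality \cite{BG}. P2, P5 and L1 are adapted from Dung's effective rebuts, credulous cumulativity and context independence \cite{Dung16}. Brewka and Eiter \cite{BE} propose different principles, which rule out the PDL outcome of Example \ref{eg:puzzle}. Describing a theory by consistency and triggering amounts to viewing it as an event structure \cite{Winskel}.

Staworko, Chomicki and Marcinkowski \cite{SCM} show that the completion-optimal repairs of a database form the smallest nonempty, monotone family of globally optimal repairs. The passage from total to partial orders in Corollary \ref{cor:unique} is the same as theirs. Their setting has no prerequisites, and global optimality is assumed. Here the behaviour on total orders is itself derived from the case of two defaults.

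\subsection{Future Work}

For a non-modular priority, P1--P5 force some greedy outcome to be selected, but not every PDL outcome. We do not know whether they force at least one PDL outcome. It also remains to find an analogue for non-normal defaults, where P1 must be weakened because Reiter extensions need not exist. Finally, one could ask which weakening of P5 is compatible with a lifting and still lets agents in a dialogue build up common ground.

\end{document}
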